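# An elementary proof of Wilks' theorem for empirical likelihood bands in density estimation

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Hall and Owen showed that the supremum of the root empirical loglikelihood ratio of a kernel density estimator, evaluated at the estimator's mean, has an extreme value limit. We give a short, self-contained proof. A single application of Lindeberg's replacement method compares the estimator with independent random cosines, whose maxima can be calculated by hand. No strong approximation, chaining or extreme value theorem for Gaussian processes is used. The density is assumed Lipschitz on the line and positive on the interval of interest. The kernel is assumed Lipschitz, with quadratic decay and a square-integrable derivative. The bandwidth satisfies $h\to0$ and $(nh)^{-1}(\log h^{-1})^3(\log\log h^{-1})^6\to0$. These conditions are implied by Hall and Owen's.

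**KEY WORDS.** Confidence bands, cosine process, empirical likelihood, extreme value distribution, Lindeberg's method, nonparametric density estimation, Wilks' theorem.

**SHORT TITLE.** Wilks' theorem for bands.

## 1. INTRODUCTION

Hall and Owen (1989) constructed confidence bands for a density by bounding the empirical loglikelihood ratio of Owen (1988) uniformly over an interval. Their central result, Theorem 2.1 of that report, identifies the limit distribution of the supremum of this ratio, and so determines the asymptotic coverage of the bands. Our purpose is to prove it from first principles.

The established proof follows Bickel and Rosenblatt (1973). After the likelihood has been expanded, the empirical process is replaced by a Brownian bridge using the theorem of Komlós, Major and Tusnády (1975). The resulting Gaussian process is made stationary, with Fernique's lemma controlling the error, and a limit theorem for stationary Gaussian extremes is then quoted. Giné and Nickl (2010) take a similar route for the estimator itself. Most of the work lies in the two imported theorems, on strong approximation and on Gaussian extremes.

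Strong approximation can be avoided by smoothing the maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013, 2014). For kernel estimators, Proposition 3.1 of the 2014 paper gives an error of order $(nh)^{-1/6}\log n$. This is small enough for the present problem only if $nh/(\log n)^9\to\infty$, which is more than Hall and Owen assume. Sharper Gaussian approximations for maxima have since been developed (Gao and Zhang 2026; Chernozhukov, Chetverikov, Kato and Koike 2026). However, approximation by a Gaussian process with the same covariance still leaves the extremes of that process to be found.

We do not match covariances. Instead we replace the summands of the estimator, one at a time, by those of a Gaussian vector made of independent cosine arcs. The resulting second-order terms either have a favourable sign or are negligible. One Taylor expansion then does the work of both imported theorems.

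The ingredients have well-known sources. Replacement is due to Lindeberg (1922). Its use with exponential smoothing of a maximum is in Chatterjee (2005), and our bound on the Taylor remainder uses a stability property of exponential weights from Chernozhukov, Chetverikov and Kato (2013). Kuchibhotla, Mukherjee and Banerjee (2018) remark that the worst-case smoothing error can be pessimistic for particular distributions, which we exploit. The sign argument is that of Slepian (1962), and the treatment of weakly correlated pairs is modelled on Berman (1964). Local comparison with a cosine is classical for Gaussian processes (Leadbetter, Lindgren and Rootzén 1983, Chapters 7 and 8). Our contribution is to combine these ideas in a single comparison, applied directly to the estimator. No result from these works is assumed.

Section 2 states the theorem and describes the method, Section 3 draws conclusions, and Section 4 contains the proof.

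## 2. METHODOLOGY

### 2.1. Nonparametric density estimation

Let $X_1,\dots,X_n$ be independent with density $f_0$. Given a kernel $K$ and a bandwidth $h=h(n)$, put
$$
K_i(x)=h^{-1}K\{(x-X_i)/h\},\qquad \hat f=n^{-1}\sum_i K_i,\qquad \mu_0=E\hat f .
$$
The empirical loglikelihood ratio at $\mu_0$ is
$$
l(x)=-2\log\max\Big\{\prod_i nw_i:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_iK_i(x)=\mu_0(x)\Big\},
$$
with $l(x)=\infty$ if the constraints cannot be met. Its signed root is $s=\operatorname{sgn}(\hat f-\mu_0)\,l^{1/2}$. Taking extrema over $[0,1]$, let $M_1$ be either $\sup s$ or $-\inf s$, and let $M_2=\sup l^{1/2}$. The normalizing constants are
$$
a_h=(2\log h^{-1})^{1/2},\qquad b_h=a_h+a_h^{-1}\log C_0,\qquad C_0=\frac1{2\pi}\Big\{\int (K')^2\Big/\int K^2\Big\}^{1/2}.
$$

We assume that $f_0$ is Lipschitz on the real line, hence bounded, and is positive on $[0,1]$. We assume that $K$ is Lipschitz and not identically zero, that $(1+z^2)|K(z)|$ is bounded, and that $\int(K')^2<\infty$. Here $K'$ is set to zero on the null set where it does not exist. Of the bandwidth we require
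$$
h\to0,\qquad (nh)^{-1}(\log h^{-1})^3(\log\log h^{-1})^6\to0. \tag{2.1}
$$

**THEOREM 2.1.** *Under these conditions, for $j=1,2$ and every real $y$,*
$$
\operatorname{pr}\{a_h(M_j-b_h)\le y\}\to\exp(-je^{-y})\qquad\text{as } n\to\infty .
$$

In particular, if $\exp(-2e^{-y})=\alpha$, then the band defined by the threshold $(b_h+y/a_h)^2$ covers $\mu_0$ with probability tending to $\alpha$.

This contains Theorem 2.1 of Hall and Owen (1989), with the limit as in their formula (6.3). They assume that $f_0$ and $f_0'$ are uniformly continuous. A uniformly continuous density is bounded, and a uniformly continuous derivative of a bounded function is bounded, so their $f_0$ is Lipschitz. Their kernel has the decay stated above and a bounded, integrable derivative, so it meets our conditions. Their bandwidth condition is $\{(nh)^{-1}+h\}(\log n)^4\to0$, where the logarithm multiplies both terms, as their (6.6) requires. It gives $\log h^{-1}\le\log n$ for large $n$, and hence (2.1).

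### 2.2. Comparison with cosines

The following description is motivation only. Put $t=x/h$ and $\omega=2\pi C_0$. The standardized estimator has correlation close to $\cos\omega t$ at small lags $t$. That is the correlation function of $N\cos\omega t+N'\sin\omega t$, for independent standard normal $N$ and $N'$. The maximum of this process over one period exceeds $u>0$ with probability exactly $e^{-u^2/2}$. The interval $[0,h^{-1}]$ holds $C_0/h$ periods. If they were independent, the overall maximum would have distribution function
$$
(1-e^{-u^2/2})^{C_0/h},
$$
which tends to $\exp(-e^{-y})$ at $u=b_h+y/a_h$.

To make this rigorous we bracket the estimator between short independent arcs of slightly higher and slightly lower frequency. On a grid, we replace the indicator that no coordinate exceeds $u$ by
$$
F(z)=\prod_p\exp\{-e^{\beta(z_p-u)}\}.
$$
Since $F$ is a product of decreasing functions, its mixed second derivatives are nonnegative, and this provides the sign. The Taylor remainder is of order $\beta^3(nh)^{-1/2}$. Few grid points come near the level $u$, so $\beta$ need only be of larger order than $a_h\log a_h$. These last two facts account for (2.1).

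## 3. CONCLUSIONS

Under the conditions of Section 2.1, the infinite parameter Wilks theorem follows from Taylor's theorem, a bound on moment generating functions, and the polar form of a pair of normal variables. The three statistics $\sup s$, $-\inf s$ and $\sup l^{1/2}$ are handled together.

The conditions admit kernels with corners, such as the Epanechnikov kernel, and bandwidths that tend to zero arbitrarily slowly. We do not claim that (2.1) is best possible. As in the original theorem, the bands are for $\mu_0$, and bias must be dealt with separately. Hall and Owen's companion results on regression and the bootstrap are not treated here.

## 4. PROOFS

### 4.1. Preliminaries

Write $f$ for $f_0$. Multiplying $K$ by a positive constant changes neither $s$ nor $C_0$, so assume $\int K^2=1$. Put
$$
T=h^{-1},\quad a=a_h,\quad \kappa=(nh)^{-1/2},\quad \delta=a^{-3},\quad \omega^2=\int(K')^2,\quad u(y)=b_h+y/a,
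$$
with $\omega>0$. Then $T=e^{a^2/2}$ outgrows every power of $a$, and for fixed $y$,
$$
e^{-au(y)}=O(T^{-2}),\qquad Te^{-u(y)^2/2}\to(2\pi/\omega)e^{-y}. \tag{4.1}
$$
Condition (2.1) says that $\kappa(a\log a)^3\to0$. We may therefore choose $\beta=\beta(n)$ with
$$
\beta/(a\log a)\to\infty,\qquad \beta\le a^2,\qquad \kappa\beta^3\to0. \tag{4.2}
$$
Throughout, $n$ is large, and $C$ denotes constants that do not depend on $n$ or on any running index or time point.

For $|x|\le1$ we have $e^x\le1+x+\frac12(1+|x|)x^2$. Hence
$$
Ee^{\xi}\le\exp\{\tfrac12(1+c)E\xi^2\}\qquad\text{if } E\xi=0 \text{ and } |\xi|\le c\le1. \tag{4.3}
$$

Let $r(t)=\int K(z)K(z+t)\,dz$. This function is even and continuous, and
$$
1-r(t)\sim\tfrac12\omega^2t^2\ \ (t\to0),\qquad |r(t)|\le\frac{C}{1+t^2},\qquad \sup_{|t|\ge c}|r(t)|<1\ \ (c>0). \tag{4.4}
$$
For the first statement, note that $1-r(t)=\frac12t^2\int\{\int_0^1K'(z+\tau t)\,d\tau\}^2dz$ and that translation is continuous in $L^2$. For the second, one of $|z|$ and $|z+t|$ is at least $|t|/2$. For the third, $|r(t)|<1$ when $t\ne0$, since equality in the Cauchy–Schwarz inequality would make $|K|$ periodic. Continuity and decay then bound the supremum.

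Put $m(t)=EK(t-X_1/h)$, which is $O(h)$ uniformly, and $U_i(t)=K(t-X_i/h)-m(t)$. Uniformly in $t,t'\in[0,T]$,
$$
\begin{aligned}
h^{-1}E\{U_1(t)U_1(t')\}&=\int K(t-v)K(t'-v)f(hv)\,dv+O(h)\\
&=\{f(ht)f(ht')\}^{1/2}\,r(t-t')+O(h).
\end{aligned} \tag{4.5}
$$
The second line holds because $f(hv)$ differs from the geometric mean of $f(ht)$ and $f(ht')$ by at most $Ch(|t-v|+|t'-v|)$, while $zK(z)$ is bounded and $K$ is integrable.

### 4.2. Reduction to a finite maximum

For a bounded, square-integrable function $G$, define
$$
D_G(t)=\kappa\sum_i\{G(t-X_i/h)-EG(t-X_i/h)\},
$$
and put $Z(t)=D_K(t)/f(ht)^{1/2}$ for $0\le t\le T$. The *grid* is the set of multiples of $\delta$ in $[0,T]$. Let $\Sigma$ be $\{1\}$, $\{-1\}$ or $\{1,-1\}$ according as $M_j$ is $\sup s$, $-\inf s$ or $\sup l^{1/2}$, so that $\Sigma$ has $j$ elements. We shall show that
$$
M_j=M+o_p(a^{-1}),\qquad\text{where } M=\max\{\sigma Z(t):\sigma\in\Sigma,\ t\text{ in the grid}\}. \tag{4.6}
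$$

*Uniform bounds.* The summands of $D_G(t)$ are bounded by $C\kappa$, and their variances add to at most $\sup f\int G^2$. Since $a\kappa\to0$, (4.3) gives $Ee^{a|D_G(t)|}\le e^{Ca^2}$ for all $t$. Let $I$ range over the intervals $[t,t+\delta]$ with $t$ in the grid. There are at most $T\delta^{-1}+1\le e^{Ca^2}$ of them, so by Jensen's inequality,
$$
E\sum_I\exp\Big(a\delta^{-1}\int_I|D_G|\Big)\le e^{Ca^2}.
$$
Markov's inequality now gives $\max_I\delta^{-1}\int_I|D_G|=O_p(a)$.

If $G$ is $K$ or $K^2$, this bound applies to both $G$ and $G'$. The oscillation of $D_G$ on $I$ is at most $\int_I|D_{G'}|$, which is $O_p(a^{-2})$ uniformly in $I$. The supremum of $|D_G|$ on $I$ is at most its average plus its oscillation. Therefore
$$
\sup_{[0,T]}(|D_K|+|D_{K^2}|)=O_p(a). \tag{4.7}
$$
Since $f^{-1/2}$ is Lipschitz on $[0,1]$, it also follows that $Z(t)$ differs from its value at the preceding grid point by $O_p(a^{-2})$, uniformly on $[0,T]$.

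*The likelihood.* We use the Lagrange multiplier argument of Owen (1988). Fix $x=ht$, and put
$$
A=\sum_i U_i(t),\qquad V=\sum_i U_i(t)^2,\qquad \Delta=8(\sup|K|)\,|A|/V .
$$
By (4.5) and (4.7), uniformly in $t\in[0,T]$,
$$
\kappa^2V=h^{-1}EU_1^2+\kappa D_{K^2}-2m\kappa D_K=f(ht)+O_p(h+\kappa a). \tag{4.8}
$$
Since $\kappa A=D_K$, we obtain $\sup_t\Delta=O_p(\kappa a)$. We may thus work on the event that $V>0$ and $\Delta\le\frac14$ for all $t$.

If $A=0$ then $l=0$. Otherwise consider $g(\lambda)=2\sum\log(1+\lambda U_i)$ on the interval $|\lambda|\le4|A|/V$. There $|\lambda U_i|\le\Delta$, and the logarithmic series gives
$$
2\lambda A-(1+\Delta)\lambda^2V\le g(\lambda)\le2\lambda A-(1-\Delta)\lambda^2V. \tag{4.9}
$$
So $g$ is negative at both endpoints. As $g(0)=0$, it is maximized at an interior point $\hat\lambda$. The equation $g'(\hat\lambda)=0$ shows that the weights $\hat w_i=n^{-1}(1+\hat\lambda U_i)^{-1}$ satisfy $\sum\hat w_iU_i=0$, and hence $\sum\hat w_i=1$.

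Any feasible weights satisfy $\prod nw_i(1+\hat\lambda U_i)\le1$, by the inequality of arithmetic and geometric means, and $\hat w$ gives equality. Thus $l=g(\hat\lambda)$. Maximizing the two quadratics in (4.9), we find
$$
\frac{A^2}{(1+\Delta)V}\le l\le\frac{A^2}{(1-\Delta)V}.
$$
The sign of $s$ is that of $A$. With (4.7) and (4.8), this gives, uniformly in $t$,
$$
s(ht)=Z(t)\{1+O_p(h+\kappa a)\}=Z(t)+O_p(ha+\kappa a^2)=Z(t)+o_p(a^{-1}).
$$
This proves (4.6).

### 4.3. Independent cosine arcs

Fix $\eta\in(0,1)$. Constants may depend on $\eta$ from now on. By (4.4) we can choose $0<\epsilon<1/(2\omega)$ such that
$$
0<\cos\{(1+\eta)\omega t\}\le r(t)\le\cos\{(1-\eta)\omega t\}\qquad\text{for }|t|\le\epsilon. \tag{4.10}
$$
We treat two cases in parallel, each specified by a frequency $\nu$ and a length $d$:
$$
(+)\quad \nu=(1+\eta)\omega,\ \ d=\epsilon;\qquad\qquad(-)\quad \nu=(1-\eta)\omega,\ \ d=(1-\eta)\epsilon .
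$$
For $\sigma\in\Sigma$ and an integer $k\ge0$, a *block* is the set of indices $p=(\sigma,t)$ with $t$ a grid point in $[k\epsilon,k\epsilon+d)$. Empty blocks are discarded. Let $J$ be the union of the blocks. In case $(+)$ it contains every index in (4.6), and in case $(-)$ it omits gaps of length $\eta\epsilon$.

Give each block $B$ its own pair of standard normal variables $N_B,N_B'$, all independent of each other and of the sample. For $p=(\sigma,t)\in B$ define
$$
Y_p=N_B\cos\nu t+N_B'\sin\nu t=R_B\cos(\nu t-\Theta_B).
$$
The polar coordinates are independent, $\Theta_B$ is uniform on the circle, and $\operatorname{pr}(R_B>u)=e^{-u^2/2}$ for $u>0$. For $q=(\sigma',t')$, the covariance $c_{pq}=E(Y_pY_q)$ equals $\cos\nu(t-t')$ if $p$ and $q$ share a block, and is zero otherwise.

For a random vector $W$ indexed by $J$, write $P_W(y)=\operatorname{pr}\{\max_{p}W_p\le u(y)\}$. We claim that
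$$
P_Y(y)\to\exp\Big(-j\,\frac{\nu d}{\omega\epsilon}\,e^{-y}\Big). \tag{4.11}
$$

Put $u=u(y)$. Consider a block that is not cut short by $T$, with first and last time points $t_0$ and $t_1$, so that $t_1-t_0=d+O(\delta)$. If $\Theta_B$ lies in the arc $[\nu t_0,\nu t_1]$, the maximum of $Y$ on the block is between $R_B\cos\nu\delta$ and $R_B$. If not, that maximum is attained at $t_0$ or $t_1$. The probability that it exceeds $u$ therefore lies between
$$
\frac{\nu(t_1-t_0)}{2\pi}\exp\Big(-\frac{u^2}{2\cos^2\nu\delta}\Big)\qquad\text{and}\qquad\frac{\nu(t_1-t_0)}{2\pi}e^{-u^2/2}+2\operatorname{pr}(N_B>u).
$$
Since $u\delta\to0$ and $\operatorname{pr}(N_B>u)=o(e^{-u^2/2})$, both bounds are asymptotic to $(2\pi)^{-1}\nu d\,e^{-u^2/2}$, uniformly over these blocks. There are $jT/\epsilon+O(1)$ such blocks. At most $j$ others remain, each with exceedance probability at most $e^{-u^2/2}$. Independence and (4.1) give (4.11).

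### 4.4. The comparison

Put $Z_p=\sigma Z(t)$ and $r_{pq}=\sigma\sigma' r(t-t')$. The vector $Z=(Z_p)_{p\in J}$ is the sum of the independent, centred vectors $\xi_1,\dots,\xi_n$ with coordinates $\xi_{ip}=\sigma\kappa f(ht)^{-1/2}U_i(t)$. By (4.5),
$$
|\xi_{ip}|\le C\kappa,\qquad nE(\xi_{ip}\xi_{iq})=r_{pq}+O(h). \tag{4.12}
$$
We may likewise take $Y=\gamma_1+\dots+\gamma_n$, where the $\gamma_i$ are independent, are distributed as $n^{-1/2}Y$, and are independent of the sample.

Fix $y$, put $u=u(y)$, and for $z\in\mathbb R^J$ define
$$
S_p=e^{\beta(z_p-u)},\qquad S=\sum_pS_p,\qquad F(z)=e^{-S}.
$$
We shall prove that
$$
EF(Z)\ge EF(Y)-o(1)\ \text{ in case }(+),\qquad EF(Z)\le EF(Y)+o(1)\ \text{ in case }(-). \tag{4.13}
$$

*An exponential moment.* Let $W$ be the sum of at most $n$ distinct vectors from among the $\xi_i$ and $\gamma_i$. Suppose $r_{pq}\le\rho$ and $c_{pq}\le\rho$, where $0\le\rho\le1$ and $p=q$ is allowed. Each summand of $\frac12a(W_p+W_q)$ has variance at most $a^2(1+\rho+Ch)/(2n)$, and is either normal or bounded by $Ca\kappa$. By (4.3),
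$$
E\exp\{\tfrac12a(W_p+W_q)\}\le\exp\{\tfrac14a^2(1+\rho)+O(\kappa a^3+ha^2)\}\le CT^{(1+\rho)/2}.
$$
Hence, by (4.1),
$$
E\exp\{\tfrac12a(W_p+W_q-2u)\}\le CT^{(\rho-3)/2}. \tag{4.14}
$$

*Replacement.* Put $W_i=\xi_1+\dots+\xi_{i-1}+\gamma_{i+1}+\dots+\gamma_n$, which is independent of $\xi_i$ and $\gamma_i$. Then
$$
EF(Z)-EF(Y)=\sum_iE\{F(W_i+\xi_i)-F(W_i+\gamma_i)\}.
$$
Expand both terms to second order about $W_i$. The constant terms cancel and the linear terms have mean zero.

To bound the remainders, introduce the probability weights $\pi_p(z)=S_p/S$, and write $\langle v^k\rangle=\sum_p\pi_pv_p^k$. The third derivative of $F$ at $z$ in direction $v$ is
$$
\beta^3\big(-S\langle v^3\rangle+3S^2\langle v\rangle\langle v^2\rangle-S^3\langle v\rangle^3\big)e^{-S}.
$$
By Hölder's inequality, and because each $S^ke^{-S}$ is bounded, its modulus is at most $C\beta^3\sum_p\pi_p(z)|v_p|^3$.

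When $v=\xi_i$ we have $\beta|v_p|\le C\beta\kappa\le1$, so $\pi_p(W_i+\tau v)\le e^2\pi_p(W_i)$ for $0\le\tau\le1$. By independence and (4.12), the expected modulus of the remainder is at most
$$
C\beta^3\max_pE|\xi_{ip}|^3\le C\beta^3\kappa/n .
$$
When $v=\gamma_i$ it is at most
$$
C\beta^3E\max_p|\gamma_{ip}|^3\le C\beta^3n^{-3/2}\Big(\sum_BER_B^6\Big)^{1/2}\le C\beta^3n^{-3/2}T^{1/2}=C\beta^3\kappa/n .
$$

The second derivatives are $F_{pq}=\beta^2(S_pS_q-1_{\{p=q\}}S_p)e^{-S}$. Thus $\sum_{p,q}|F_{pq}|\le\beta^2(S^2+S)e^{-S}\le C\beta^2$, and the $O(h)$ terms in (4.12) contribute $O(h\beta^2)$ in total. We arrive at
$$
EF(Z)-EF(Y)=\frac1{2n}\sum_i\sum_{p,q}(r_{pq}-c_{pq})\,EF_{pq}(W_i)+O(\kappa\beta^3+h\beta^2), \tag{4.15}
$$
in which the error term tends to zero by (4.2).

*Signs.* In (4.15) the terms with $p=q$ vanish, and $F_{pq}\ge0$ for $p\ne q$. Call a pair *adverse* if $r_{pq}<c_{pq}$ in case $(+)$, or if $r_{pq}>c_{pq}$ in case $(-)$. To prove (4.13), it suffices to show that adverse pairs contribute $o(1)$.

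By (4.10), no pair within a block is adverse, so every adverse pair has $c_{pq}=0$. Every adverse pair also satisfies
$$
r_{pq}\le\rho,\qquad\text{where }\rho=\sup_{|t|\ge\eta\epsilon}|r(t)|<1 .
$$
In case $(+)$ this is because $r_{pq}<0$. In case $(-)$ it is immediate if $|t-t'|\ge\eta\epsilon$. If $|t-t'|<\eta\epsilon$, then $t$ and $t'$ lie in the same interval $[k\epsilon,k\epsilon+d)$. The blocks being different, $\sigma'=-\sigma$, and so $r_{pq}=-r(t-t')<0$.

For $x>0$ we have $xe^{-x}\le\min(x,1)\le x^{a/(2\beta)}$. Therefore, when $p\ne q$,
$$
F_{pq}(z)\le\beta^2(S_pe^{-S_p})(S_qe^{-S_q})\le\beta^2\exp\{\tfrac12a(z_p+z_q-2u)\}.
$$
By (4.14), $EF_{pq}(W_i)\le C\beta^2T^{(\rho-3)/2}$ for every adverse pair. By (4.4), $\sum_{p,q}|r_{pq}|\le CT\delta^{-2}$. The total contribution of adverse pairs is thus at most
$$
C\beta^2\delta^{-2}T^{-(1-\rho)/2}\le Ca^{10}T^{-(1-\rho)/2}\to0
$$
in modulus. This proves (4.13).

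### 4.5. Proof of Theorem 2.1

It remains to remove the smoothing. Let $W$ be $Z$ or $Y$. If $\max_pW_p>u+\eta/a$, then $F(W)\le\exp(-e^{\eta\beta/a})$, which tends to zero. If $\max_pW_p\le u-\eta/a$, then
$$
1-F(W)\le\sum_pe^{\beta(W_p-u)}\le e^{-\eta(\beta/a-1)}\sum_pe^{a(W_p-u)}.
$$
By (4.14) with $p=q$ and $\rho=1$, the last sum has expectation at most $C|J|/T\le Ca^3$. Moreover $a^3e^{-\eta\beta/a}\to0$ by (4.2). Since $u\pm\eta/a=u(y\pm\eta)$, we conclude that
$$
P_W(y-\eta)-o(1)\le EF(W)\le P_W(y+\eta)+o(1). \tag{4.16}
$$

Let $H_n(y)=\operatorname{pr}\{M\le u(y)\}$, with $M$ as in (4.6). Then $H_n=P_Z$ in case $(+)$, and $H_n\le P_Z$ in case $(-)$. From (4.13) and (4.16),
$$
\begin{aligned}
H_n(y+\eta)&\ge P_Y(y-\eta)-o(1)&&\text{in case }(+),\\
H_n(y-\eta)&\le P_Y(y+\eta)+o(1)&&\text{in case }(-).
\end{aligned}
$$
These hold for every $y$. Shifting $y$ and applying (4.11), we obtain
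$$
\exp\{-j(1+\eta)e^{2\eta-y}\}\le\liminf_n H_n(y)\le\limsup_n H_n(y)\le\exp\{-j(1-\eta)^2e^{-2\eta-y}\}.
$$
Since $H_n$ does not depend on $\eta$, we may let $\eta\to0$, which gives $H_n(y)\to\exp(-je^{-y})$. The limit is continuous, so by (4.6) it is also the limit of $\operatorname{pr}\{a_h(M_j-b_h)\le y\}$. ∎
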